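\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\runin}[1]{\smallskip\noindent\textbf{\emph{#1.}}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\size}{\mathsf{size}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\St}{\mathsf{St}}
\newcommand{\vis}{\mathsf{vis}}
\newcommand{\SG}{\mathsf{SG}}
\newcommand{\Reach}{\mathsf{Reach}}
\newcommand{\Int}{\mathsf{Int}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\from}{\text{ :- }}
\newcommand{\eps}{\varepsilon}

\title{The Size of Provenance Circuits for Dyck Reachability}
\author{Claude}
\date{Autonomous unpublished manuscript}

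\begin{document}
\maketitle

\begin{abstract}
We study how large a circuit must be to store the provenance of a context-free reachability query, that is, of a basic chain Datalog program. On graphs with $n$ vertices, such a program has a grounding of size $O(n^3)$ once its rules are binary, but the known circuits over absorptive semirings have size $O(n^5)$. We show that the exponent $5$ is optimal. Over every nontrivial absorptive semiring, including the Boolean one, Dyck reachability with two kinds of brackets needs circuits of size $\Omega(n^{5-\eps})$ for every $\eps>0$, and so does a linear program with three rules. With one kind of bracket, size $O(n^3\log n)$ suffices. More generally, we classify the queries that ask for a well-bracketed walk whose label lies in a given regular language. If infinitely many labels qualify, the exponent of the optimal circuit size is either $3$ or $5$, according to whether the number of possible stacks of open brackets grows polynomially or exponentially with their height.
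\end{abstract}

\section{Introduction}

This paper is about the space needed to store the provenance of recursive path queries. The provenance of a Datalog fact is a polynomial that records how the fact can be derived from the input~\cite{GKT07}. Over an absorptive semiring, such as the Boolean or the tropical one, it can always be stored as a circuit of polynomial size~\cite{DMRT14}. The circuit can then be evaluated under any deletion of input facts, or any assignment of costs to them.

Fan, Koutris and Roy~\cite{FKR25} studied such circuits for \emph{basic chain Datalog programs}, which ask for a walk whose label belongs to a context-free language. They determined the optimal depth for all regular languages and for several others. Their bounds on size are much further apart. For a graph with $n$ vertices and $m=O(n^2)$ edges, their Table~1 gives $\Omega(m)$ and $O(n^5)$ for a general infinite language.

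The upper bound looks wasteful. Context-free reachability is the standard example of a cubic problem. A grammar in Chomsky normal form has a grounding of size $O(n^3)$, which can be evaluated in cubic time over the Boolean semiring~\cite{Yan90}, and with one more logarithmic factor over the tropical semiring~\cite{Knu77}. These algorithms choose the order of their steps by looking at the values. A circuit has to fix its order in advance, and the known construction does so by repeating the whole grounding $O(n^2)$ times. We therefore ask:
\begin{quote}
\centering
\emph{For which languages is provenance as cheap to store as reachability is to compute?}
\end{quote}

To see that the answer depends on the language, consider the following rules:
\begin{align*}
T(x,y) &\from F(x,y)\\
T(x,y) &\from U_1(x,x')\wedge T(x',y')\wedge D_1(y',y)\\
T(x,y) &\from U_2(x,x')\wedge T(x',y')\wedge D_2(y',y).
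\end{align*}
The first two form the same-generation program $\SG_1$, and we call the full program $\SG_2$. Both are linear, and both have optimal circuit depth $\Theta(\log^2 n)$ by~\cite{FKR25}. We will show that $\SG_1$ has circuits of size $O(n^3\log n)$, whereas $\SG_2$ needs size $n^{5-o(1)}$.

\runin{Our Contributions} All results hold over every absorptive semiring with $\mathbf 0\ne\mathbf 1$. They concern a single output fact, in the worst case over graphs with $n$ vertices.
\begin{itemize}
\item Our main result is that $\SG_2$ and Dyck-2 reachability need circuits of size $\Omega(n^{5-\eps})$ for every $\eps>0$ (Section~\ref{sec:lower}). So the $O(n^5)$ bound of~\cite{FKR25} has the right exponent. We are not aware of an earlier lower bound above $n^3$ for any chain program. The same bound holds for monotone circuits that decide whether two $n$-state automata accept a common word.

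\item We classify the \emph{Dyck path queries}, whose language is the intersection of a Dyck language with a regular one (Section~\ref{sec:dyck}). They include all regular path queries, Dyck reachability, and the two programs above. For an infinite language of this kind the exponent of the circuit size is $3$ or $5$, and we give a polynomial-time test that tells which.

\item Both rest on a monotone lower bound for reachability in a network in which many edges \emph{share a variable} (Section~\ref{sec:network}). Sharing is essential. An input of a chain program has $O(n^2)$ variables, and ordinary reachability on $O(n^2)$ edges has circuits of size $O(n^4)$. Hence no substitution of an ordinary reachability instance into a chain program can give an exponent above $4$.
\end{itemize}

Section~\ref{sec:prelim} fixes the definitions, and Section~\ref{sec:known} lists the earlier results that we use.

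\section{Preliminaries}\label{sec:prelim}

\subsection{Chain Datalog over Absorptive Semirings}

A commutative semiring is \emph{absorptive} if $\mathbf 1\oplus x=\mathbf 1$ for all $x$. Throughout, $\bS$ is an absorptive semiring with $\mathbf 0\ne\mathbf 1$.

A \emph{basic chain program} has rules of the form $P(x,y)\from Q_1(x,z_1)\wedge\dots\wedge Q_h(z_{h-1},y)$. Erasing the variables turns it into a context-free grammar. Let $L$ be the language of its target predicate $T$. An input is an edge-labeled directed graph with one variable for each edge. The leaves of a proof tree of $T(s,t)$ form a walk from $s$ to $t$ with label in $L$, and every such walk arises in this way.

By Dickson's lemma, any set $W$ of monomials in finitely many variables has finitely many members that are minimal under divisibility. Let $\val(W)$ be their sum. A monomial absorbs its multiples, so over $\bS$ we have
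\[
\val(W\cup W')=\val(W)\oplus\val(W'),\qquad \val(WW')=\val(W)\otimes\val(W').
\]
The monomial of a walk is the product of the variables of its edges. The \emph{provenance} of $T(s,t)$ is $\val(W)$, where $W$ consists of the monomials of the walks from $s$ to $t$ with label in $L$. Over $\bS$ this agrees with the sum over tight proof trees in~\cite[Section~2.4]{FKR25}. It depends on the program only through $L$.

\subsection{Circuits}

A \emph{circuit} is a directed acyclic graph whose inputs are variables or the constants $\mathbf 0,\mathbf 1$, and whose other gates are $\oplus$ or $\otimes$ with fan-in two. Its size is its number of gates, inputs included. A circuit over the Boolean semiring is called \emph{monotone}. Let $\size_L(n)$ be the least number such that, for every graph with at most $n$ vertices and all $s,t$, some circuit of at most that size defines the same function over $\bS$ as the provenance of $T(s,t)$.

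A \emph{guard} is a Boolean variable or a constant. In a \emph{guarded graph} every edge has a guard, and different edges may have the same guard. An edge is \emph{open} under an assignment if its guard is $1$.

\begin{proposition}\label{prop:boolean}
For a guarded labeled graph with $n$ vertices, the function ``some open walk from $s$ to $t$ has its label in $L$'' has a monotone circuit of size at most $\size_L(n)$.
\end{proposition}
\begin{proof}
Since $\mathbf 1\oplus\mathbf 1=\mathbf 1$, the set $\{\mathbf 0,\mathbf 1\}$ is a copy of the Boolean semiring inside $\bS$. Take a circuit for the provenance and replace the variable of each edge by its guard.
\end{proof}

\subsection{Dyck Path Queries}

Fix a finite alphabet that consists of brackets $\langle_i$ and $\rangle_i$ of several types $i$, and of \emph{neutral} letters. A word is \emph{well matched} if erasing its neutral letters leaves a correctly nested sequence in which each bracket is closed by one of the same type. The \emph{stack} of a prefix of such a word lists the types of its unmatched opening brackets, outermost first.

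\begin{definition}
A \emph{Dyck path query} is a language $L$ that consists of the well-matched words of a regular language $R$ of nonempty words. Let $\St(L)$ be the set of stacks of prefixes of words in $L$. We say that $L$ has \emph{polynomial stack growth} if $\St(L)$ has $h^{O(1)}$ words of length $h$, and \emph{exponential stack growth} if it has $2^{\Omega(h)}$.
\end{definition}

\begin{example}
A regular path query uses only neutral letters, so its only stack is empty. Dyck-$\kappa$ reachability allows all nonempty well-matched words with $\kappa$ types of brackets, and has $\kappa^h$ stacks of length $h$. The program $\SG_\kappa$ is a Dyck path query with the same stacks: read $U_i$ as $\langle_i$, $D_i$ as $\rangle_i$, and $F$ as a neutral letter.
\end{example}

\section{Known Bounds and Tools}\label{sec:known}

We use two upper bounds from the literature.

\begin{theorem}[Fan, Koutris and Roy~{\cite[Table~1]{FKR25}}]\label{thm:fkr}
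For every basic chain program, $\size_L(n)=O(n^5)$. If $L$ is finite, then $\size_L(n)=O(n^2)$.
\end{theorem}

We also use four standard facts.
\begin{description}
\item[Growth of regular languages~\cite{GKRS10}.] Consider a nondeterministic finite automaton (NFA) in which every state lies on an accepting run. It accepts $h^{O(1)}$ words of length $h$ if and only if the labels of any two closed walks at the same state commute. This can be tested in polynomial time.
\item[Sunflower lemma~\cite{ER60}.] Among more than $j!\,(p-1)^j$ sets of size $j$ there are $p$ that form a \emph{sunflower}: any two of them have the same intersection, called the \emph{kernel}.
\item[Local lemma~\cite{AS16}.] Suppose that each of $J$ events has probability at most $x(1-x)^e$, where $0<x<1$, and is mutually independent of all but at most $e$ of the others. Then none of them occurs with probability at least $(1-x)^J$.
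\item[Concentration for permutations~\cite{McD89}.] If a function $F$ of a uniformly random permutation of $d$ elements changes by at most $c$ under any transposition, then $\Pr[F\ge \mathbb{E}F+x]\le\exp(-x^2/(2dc^2))$ for $x>0$.
\end{description}

\section{Circuit Bounds for Dyck Path Queries}\label{sec:dyck}

In this section we state the classification and prove its upper bound. Table~\ref{tab:main} gives an overview.

\begin{theorem}\label{thm:main}
Let $L$ be a Dyck path query, let $\bS$ be an absorptive semiring with $\mathbf 0\neq\mathbf 1$, and let $\eps>0$. Exactly one of the following holds.
\begin{enumerate}
\item $L$ is finite, and $\size_L(n)=O(n^2)$.
\item $L$ is infinite with polynomial stack growth, and $\size_L(n)$ is $\Omega(n^{3-\eps})$ and $O(n^3\log n)$.
\item $L$ has exponential stack growth, and $\size_L(n)$ is $\Omega(n^{5-\eps})$ and $O(n^5)$.
\end{enumerate}
Given a deterministic automaton (DFA) for $R$, one can decide in polynomial time which case holds.
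\end{theorem}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|c|c}
\textbf{Stack growth} & \textbf{Examples} & \textbf{Upper bound} & \textbf{Lower bound}\\\hline
polynomial & transitive closure, $\SG_1$, Dyck-1 & $O(n^3\log n)$ & $\Omega(n^{3-\eps})$\\
exponential & $\SG_2$, Dyck-$\kappa$ for $\kappa\ge2$ & $O(n^5)$~\cite{FKR25} & $\Omega(n^{5-\eps})$
\end{tabular}
\caption{Circuit size for infinite Dyck path queries over nontrivial absorptive semirings.}
\label{tab:main}
\end{table}

\subsection{Stack Growth and Mirrors}

The hard languages will be those that can compare two arbitrary binary strings.

\begin{definition}[Mirror]
A \emph{mirror} in a language $L$ consists of words $\alpha,\zeta$ and nonempty words $\beta_0,\beta_1,\gamma,\delta_0,\delta_1$ such that, for all binary strings $i_1\dots i_h$ and $j_1\dots j_{h'}$,
\[
\alpha\,\beta_{i_1}\cdots\beta_{i_h}\,\gamma\,\delta_{j_{h'}}\cdots\delta_{j_1}\,\zeta\in L
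\quad\Longleftrightarrow\quad i_1\dots i_h=j_1\dots j_{h'}.
\]
\end{definition}

\begin{lemma}\label{lem:stack}
For a Dyck path query $L$, the language $\St(L)$ is regular. Either $L$ has polynomial stack growth, or it has exponential stack growth and a mirror. The two cases can be distinguished in polynomial time from a DFA for $R$.
\end{lemma}
\begin{proof}
Call a pair $(p,p')$ of states of the DFA \emph{live} if some well-matched word leads from $p$ to $p'$. Define an NFA on the live pairs. Its initial states are the live pairs of the initial state and an accepting state, and all its states accept. It has a transition labeled $i$ from $(p,p')$ to $(\bar p,\bar p')$ if there are well-matched words $x,y$ such that $x\langle_i$ leads from $p$ to $\bar p$ and $\rangle_i y$ leads from $\bar p'$ to $p'$. Discard the unreachable states. This NFA is computable in polynomial time, by Dyck reachability in the DFA.

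A well-matched word has a prefix with stack $i_1\dots i_h$ exactly when it can be written as
\[
x_1\langle_{i_1}\cdots x_h\langle_{i_h}\;\gamma\;\rangle_{i_h}y_h\cdots\rangle_{i_1}y_1
\]
with $\gamma$ and all $x_j,y_j$ well matched. Hence the NFA accepts $\St(L)$, and we can test its growth.

If the growth is not polynomial, some state has two closed walks whose labels do not commute. Concatenating them in both orders gives closed walks with distinct labels $w_0,w_1$ of equal length. Since $\St(L)$ is closed under prefixes, its growth is exponential.

Every walk in the NFA supplies a left word $x_1\langle_{i_1}\cdots x_h\langle_{i_h}$ and a right word $\rangle_{i_h}y_h\cdots\rangle_{i_1}y_1$. Take $\alpha,\zeta$ from a run that reaches our state, and take $\beta_i,\delta_i$ from the closed walk labeled $w_i$. Let $\gamma$ be a word showing that the state is live. If the two binary strings are equal, the word in the definition of a mirror lies in $L$. Conversely, suppose that this word is well matched. Erasing $\gamma$ and the factors $x_j,y_j$ shows that $w_{i_1}\cdots w_{i_h}=w_{j_1}\cdots w_{j_{h'}}$, so the strings are equal. Finally, replace $\gamma$ by $\beta_0\gamma\delta_0$ to make it nonempty.
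\end{proof}

\subsection{Upper Bounds for Polynomial Stack Growth}

We work with matrices whose entries are sets of monomials, adding entries by union, so that infinite sums make sense. A circuit \emph{computes} such a matrix if it computes $\val$ of every entry. For $n\times n$ matrices, a sum or product costs $O(n^3)$ gates. So does the star $A^*=\sum_{h\ge0}A^h$, by the Floyd--Warshall recurrence, because removing a cycle from a walk gives a divisor of its monomial.

The next lemma handles one type of bracket. Its doubling scheme is adapted from the logarithmic reduction of Latouche and Ramaswami~\cite{LR93}.

\begin{lemma}\label{lem:counter}
Let $E,U,D$ be $n\times n$ matrices. Regard the letter $E$ as neutral, $U$ as opening and $D$ as closing, and let $X$ be the sum of the matrix products given by all well-matched words. Then $X$ can be computed from $E,U,D$ with $O(n^3\log n)$ gates.
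\end{lemma}
\begin{proof}
The \emph{height} of a prefix is its number of $U$'s minus its number of $D$'s. A monomial in an entry of $X$ comes from a word and a sequence of matrix indices along it. If the word reaches a height above $n^2$, then two nested well-matched factors $U\cdots D$ have the same first index and the same last index. Replacing the outer factor by the inner one gives a shorter word and a divisor of the monomial. So words that reach a height above $n^2$ can be ignored.

Let $U_j$ be the sum over the words that end at height $2^j$ and whose intermediate heights lie strictly between $0$ and $2^j$. Define $D_j$ in the same way with $-2^j$. Let $A_j$, $B_j$ and $Z_j$ be the sums over the words that end at height $0$ and whose heights stay in $[0,2^j)$, $(-2^j,0]$ and $(-2^j,2^j)$, respectively. Then $U_0=U$, $D_0=D$, $A_0=B_0=E^*$ and $Z_j=(A_j+B_j)^*$. Cut a word at its returns to height $0$, and cut each piece at its first and last visit to height $\pm2^j$. This gives
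\begin{align*}
U_{j+1}&=U_jZ_jU_j, & A_{j+1}&=(A_j+U_jZ_jD_j)^*,\\
D_{j+1}&=D_jZ_jD_j, & B_{j+1}&=(B_j+D_jZ_jU_j)^*.
\end{align*}
Each round costs $O(n^3)$ gates, and $A_j$ has the same values as $X$ once $2^j>n^2$.
\end{proof}

\begin{theorem}\label{thm:upper}
If a Dyck path query $L$ has polynomial stack growth, then $\size_L(n)=O(n^3\log n)$.
\end{theorem}
\begin{proof}
Assume $L\neq\emptyset$. Form the product of the input graph with a DFA for $R$, where each edge keeps its variable. It has $O(n)$ vertices. Let $E$, $U_i$ and $D_i$ be the matrices of its edges labeled by a neutral letter, by $\langle_i$ and by $\rangle_i$.

Take a partial DFA for $\St(L)$ in which all states are reachable and accepting. For a state $\sigma$, let $X_\sigma$ be the matrix of those well-matched walks in the product graph all of whose stacks can be read from $\sigma$. The provenance is a sum of $O(1)$ entries of $X_{\sigma_0}$, where $\sigma_0$ is the initial state.

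No state has two transitions that stay in its strongly connected component, since they would give closed walks whose labels do not commute. So every component is a single state without a loop, or a simple cycle. We process the components in reverse topological order. For $\sigma$ in the current component, compute
\[
E_\sigma=E+\sum_i U_i\,X_{\sigma\cdot i}\,D_i,
\]
where $i$ ranges over the transitions from $\sigma$ that leave the component. For a single state without a loop, $X_\sigma=E_\sigma^*$.

For a cycle, form block matrices $\hat E,\hat U,\hat D$ indexed by its states. The block $(\sigma,\sigma)$ of $\hat E$ is $E_\sigma$. For each transition of the cycle from $\sigma$ to $\sigma'$ with label $i$, the block $(\sigma,\sigma')$ of $\hat U$ is $U_i$ and the block $(\sigma',\sigma)$ of $\hat D$ is $D_i$. All other blocks are empty. Along a well-matched word, the current block is determined by the initial block and the height, so matching brackets have the same type. Thus the matrices $X_\sigma$ are the diagonal blocks of the matrix that Lemma~\ref{lem:counter} computes from $\hat E,\hat U,\hat D$. There are $O(1)$ components.
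\end{proof}

\section{Lower Bounds for Networks with Shared Variables}\label{sec:network}

In this section we prove the monotone lower bound from which the others follow.

\subsection{The Network}

Let $0\le a\le b$, and put $\ell=a+b$, $N=2^\ell$ and $d=2^b$. We write a string $z\in\{0,1\}^\ell$ as $(u,v)$, with a \emph{row} $u\in\{0,1\}^a$ and a \emph{column} $v\in\{0,1\}^b$. The \emph{base graph} $H$ has nodes $s$, $t$, and $(\lambda,z)$ for every \emph{layer} $0\le\lambda\le\ell$ and every $z$. It has three kinds of edges:
\begin{itemize}
\item \emph{terminal} edges $s\to(0,z)$ and $(\ell,z)\to t$;
\item \emph{routing} edges $(\lambda-1,z)\to(\lambda,z')$, whenever $z$ and $z'$ agree outside bit $\lambda$;
\item \emph{return} edges $(\ell,u,v)\to(0,u,w)$, for all $u,v,w$.
\end{itemize}
So $H$ is a butterfly whose outputs are fed back through a dense layer. Eppstein~\cite{Epp23} used graphs of this shape against non-adaptive shortest-path algorithms.

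The \emph{network} $H_q$ replaces each node $x\ne s,t$ by $q^2$ copies $(x,i,j)$ with $i,j\in[q]$. A terminal or routing edge is replaced by all edges between copies of its endpoints, each guarded by a variable of its own. The return edges of $H_q$ are
\[
(\ell,u,v,i,j)\to(0,u,w,i,j'),\qquad\text{guarded by } X_{v,j,w,j'}.
\]
This guard does not depend on $u$ or $i$. Let $\Reach_{a,b,q}$ be the Boolean function ``$H_q$ has an open walk from $s$ to $t$''.

\begin{theorem}\label{thm:network}
Fix $\eta>0$. If $0\le a\le b$, $N$ is large enough and $q\ge N^\eta$, then every monotone circuit for $\Reach_{a,b,q}$ has size at least $N^2d/(\log N)^{O(1)}$. The implied constant depends only on $\eta$.
\end{theorem}

The bound corresponds to $N$ passes over the $Nd$ return edges of $H$. We prove it through an intermediate model.

\begin{definition}[Schedule]
A \emph{schedule} is a sequence of triples of nodes of $H$. To run it on a simple path $P$ from $s$ to $t$, first declare the edges of $P$ to be \emph{derived} pairs. Then go through the triples in order. At $(x,y,z)$, derive $(x,z)$ if $(x,y)$ and $(y,z)$ are already derived. The schedule \emph{succeeds} on $P$ if it derives $(s,t)$.
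\end{definition}

A simple path from $s$ to $t$ in $H$ is \emph{coherent} if there is one permutation $\pi$ of the columns such that all its return edges have the form $(\ell,u,v)\to(0,u,\pi(v))$. Since $N^2d\le N^3$, Theorem~\ref{thm:network} follows from the next two lemmas.

\begin{lemma}\label{lem:schedule}
For large $N$, a schedule that succeeds on every coherent path has length at least $N^2d/(\log N)^{O(1)}$.
\end{lemma}

\begin{lemma}\label{lem:extract}
Under the assumptions of Theorem~\ref{thm:network}, a monotone circuit $C$ for $\Reach_{a,b,q}$ with $|C|\le N^3$ yields a schedule of length at most $|C|\,(\log N)^{O(1)}$ that succeeds on every coherent path.
\end{lemma}

\subsection{Lower Bounds for Schedules}

A schedule can extend many parts of a path at once and join them later. To account for this, we measure time separately at each node.

\begin{proof}[Proof of Lemma~\ref{lem:schedule}]
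Put
\[
k=\Big\lfloor\frac{N}{24(\ell+1)}\Big\rfloor,\qquad \mu=\tfrac12(1152\,\ell^2)^{-120},\qquad B=\lfloor\mu Nd\rfloor.
\]
We show that a schedule of length at most $kB/2$ fails on some coherent path.

\runin{Step 1: Blocks} Give each node a list of pairs, as follows. For each triple $(x,y,z)$ in order, append $(y,z)$ to the list of $x$ and append $(x,y)$ to the list of $z$. Cut every list into consecutive \emph{blocks} of $B$ pairs, the last possibly shorter, and number them from $0$. The lists have total length at most $kB$. Hence there are at most $N^3$ blocks, and
\begin{equation}\label{eq:blocks}
\text{the largest block numbers of the nodes sum to at most } k.
\end{equation}

\runin{Step 2: A random path} Fix a permutation $\pi$, and let $\varphi(u,v)=(u,\pi(v))$. Choose $z_0,\dots,z_{k+1}$ independently and uniformly from $\{0,1\}^\ell$. For $0\le j\le k$, let \emph{route} $j$ be the path of routing edges from $(0,\varphi(z_j))$ to $(\ell,z_{j+1})$. Its node $x_{j,\lambda}$ in layer $\lambda$ has the first $\lambda$ bits of $z_{j+1}$ and the last $\ell-\lambda$ bits of $\varphi(z_j)$. Let $P$ be the walk that visits $s$, the routes $0,\dots,k$, and $t$. Its $j$-th return edge joins routes $j-1$ and $j$. If $P$ is simple, it is coherent.

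Two routes meet in a given layer with probability $1/N$. For routes $j$ and $j+1$ this follows by conditioning on $z_{j+1}$, and other pairs of routes are independent. So two routes meet with probability at most $\omega=(\ell+1)/N$. Each of these $k(k+1)/2$ events shares a variable $z_j$ with at most $6k$ others. We have $(1-2\omega)^{6k}\ge1-12\omega k\ge\frac12$, so the local lemma with $x=2\omega$ gives
\begin{equation}\label{eq:simple}
\Pr[P\text{ is simple}]\ge(1-2\omega)^{k(k+1)/2}\ge2^{-k}.
\end{equation}

\runin{Step 3: The choice of $\pi$} We choose $\pi$ so that, for every block $\cB$, all layers $\lambda,\lambda'$, and all routes $j,j'$ with $j'-j\in\{1,2\}$,
\begin{equation}\label{eq:rare}
\Pr[(x_{j,\lambda},x_{j',\lambda'})\in\cB]\le2\mu.
\end{equation}
If $j'=j+2$, the two nodes are independent and uniform in their layers. The probability is then at most $B/N^2\le\mu$ for any $\pi$.

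Let $j'=j+1$. Given strings $z,z'$, resample the last $\ell-\lambda$ bits of $z$ and the first $\lambda'$ bits of $z'$, and read the results as nodes in layers $\lambda$ and $\lambda'$. Let $\psi(z,z')$ be the probability that this pair lies in $\cB$. Resampling preserves the uniform distribution, so $\sum_{z,z'}\psi(z,z')\le B$. Conditioning on $z_{j+1}$ shows that the probability in~\eqref{eq:rare} equals
\[
F(\pi)=\frac1N\sum_{u,v}\psi\big((u,v),(u,\pi(v))\big).
\]
For a random $\pi$ we have $\mathbb{E}F\le B/(Nd)\le\mu$, and a transposition changes $F$ by at most $2/d$. So $F(\pi)>2\mu$ with probability at most $\exp(-\mu^2d/8)$. Since $d\ge\sqrt N$, a union bound over the at most $N^3(\ell+1)^2$ choices of $\cB,\lambda,\lambda'$ gives the required $\pi$. We fix it from now on.

\runin{Step 4: Witnesses of success} Each position of $P$ belongs to a fixed route and layer, whatever the $z_j$ are. We count $s$ with route $0$ and $t$ with route $k$. An \emph{interval} is the part of $P$ between two positions, and its \emph{span} is its number of return edges.

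Suppose that $P$ is simple and that the schedule succeeds on it. All derived pairs point forward along $P$. Following the first derivation of each pair, we obtain a binary tree of intervals. The root is $P$ and the leaves are its edges. Every other interval is split into its two children by a triple that occurs later than the triples of its descendants.

Call an interval of the tree \emph{good} if it has span $1$ or $2$ and its sibling has span at least $2$. Its \emph{anchor} is the endpoint of its parent that is not one of its own endpoints. A good interval is maximal among the intervals of the tree with span at most $2$, so the good intervals are edge-disjoint. Every return edge lies in such a maximal interval. If that interval is not good, it has span $2$, and its sibling has span $1$ and is good. Hence there are at least $k/3$ good intervals. Discard the at most two that end in $s$ or $t$.

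Consider a good interval from route $j$ to route $j'$. Its endpoints are determined by the $z_i$ with $j\le i\le j'+1$, and we call these at most four indices its \emph{own}. Its anchor lies in a route $j''$ with $j''\le j-2$ or $j''\ge j'+2$. The anchor is therefore determined by two \emph{anchor indices} $j'',j''+1$, neither of which is an own index.

If $i$ is an own index of a good interval, that interval contains return edge $i-1$, $i$ or $i+1$. So $i$ is an own index of at most three good intervals. Draw an arc from $I$ to $I'\ne I$ if an own or anchor index of $I$ is an own index of $I'$. All out-degrees are at most $18$, so the underlying graph has average degree at most $36$. It has an independent set of size at least $(k/3-2)/37$, from which we \emph{select} $k'=\lceil k/120\rceil$ intervals.

For each selected interval, the triple of its parent appended its pair of endpoints to some block of its anchor. The \emph{witness} consists of the positions of the selected intervals and of their parents, together with these block numbers.

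\runin{Step 5: The union bound} We count the witnesses that arise from at least one outcome of the $z_j$. The selected intervals and their parents are at most $k$ intervals, any two of which are nested or edge-disjoint. Such a family is determined by its multisets of left and right endpoints, by matching them as brackets. The selected intervals are its members of span at most $2$, and the parent of each is the smallest member that properly contains it. There are $\Lambda=(k+1)(\ell+1)+2$ positions and $\Lambda+k\le2k\ell$. So the number of families is at most $\binom{\Lambda+k}{k}^2\le(6\ell)^{2k}$.

Group the selected intervals by their anchor and by the side of the anchor on which they lie. Within a group the parents are nested, so the block numbers are nondecreasing from the smallest parent to the largest. Record the first number of each group and the successive differences. These are $k'$ nonnegative integers. Their sum is at most $2k$ by~\eqref{eq:blocks}, because each node occurs at most once on $P$ and has two sides. This gives at most $\binom{2k+k'}{k'}\le8^k$ choices, and at most $(288\,\ell^2)^k$ witnesses in all.

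Now fix a witness, and condition on all $z_i$ such that $i$ is not an own index of a selected interval. This fixes the nodes at all anchors, and hence the blocks that the witness names. (A block that does not exist is taken to be empty.) The pairs of endpoints of the selected intervals are independent and keep their original distributions. By~\eqref{eq:rare}, they all lie in the named blocks with probability at most $(2\mu)^{k'}\le(1152\,\ell^2)^{-k}$.

So the probability that $P$ is simple and the schedule succeeds on it is at most $4^{-k}$. By~\eqref{eq:simple}, the schedule fails on some coherent path.
\end{proof}

\subsection{From Circuits to Schedules}

We now prove Lemma~\ref{lem:extract}, using Razborov's method of approximations~\cite{Raz85,AB87}. The natural negative inputs for reachability are random cuts. They are of little use here, because a shared variable guards so many edges that one of them almost surely leaves a random cut. We use cuts that are induced by colors on the rows and columns.

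\runin{Colorings} Fix the constants $r=\max(3,\lceil4/\eta\rceil)$, $\Delta=r3^r$ and $c=2^\Delta$. There are four kinds of \emph{objects}. Each object has at least $q$ \emph{sites}, and each site has at most $c$ possible colors:
\begin{center}
\begin{tabular}{l|l|l}
object & its sites & colors\\\hline
inner node $x=(\lambda,z)$ of $H$, with $0<\lambda<\ell$ & $(x,i,j)$ for $i,j\in[q]$ & $\{0,1\}$\\
row $u$ & $(u,i)$ for $i\in[q]$ & $[\Delta]$\\
tail column $v^-$ & $(v^-,j)$ for $j\in[q]$ & $\{0,1\}^\Delta$\\
head column $w^+$ & $(w^+,j)$ for $j\in[q]$ & $\{0,1\}^\Delta$
\end{tabular}
\end{center}
A coloring $\chi$ of the sites gives each node of $H_q$ a \emph{mark} in $\{0,1\}$. The node $s$ has mark $1$ and $t$ has mark $0$. The mark of an inner node is its color. The mark of $(\ell,u,v,i,j)$ is the coordinate $\chi(u,i)$ of the vector $\chi(v^-,j)$. The mark of $(0,u,w,i,j)$ is the coordinate $\chi(u,i)$ of the vector $\chi(w^+,j)$.

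The \emph{negative input} of $\chi$ opens a terminal or routing edge unless it goes from mark $1$ to mark $0$. It sets $X_{v,j,w,j'}=1$ exactly when $\chi(v^-,j)\le\chi(w^+,j')$ in every coordinate. No open edge goes from mark $1$ to mark $0$, so $C$ rejects this input. The value of each variable depends on the colors of at most three sites.

\runin{Approximators} A \emph{term} $(K,A)$ consists of a set $K$ of at most $r$ sites and a set $A$ of colorings of $K$. It \emph{accepts} $\chi$ if $\chi|_K\in A$. We build a list of terms for each gate, in topological order. Two terms $(K,A)$ and $(K,A')$ in a list are always merged into $(K,A\cup A')$. Along the way we record a sequence of sets of sites, called \emph{bags}.

A variable gets one term, which accepts $\chi$ exactly when the variable is $1$ on the negative input of $\chi$. Its set $K$ consists of the sites used in the definition of that value. The constant $0$ gets no term, and the constant $1$ gets the term with $K=\emptyset$ that accepts everything. An $\vee$-gate starts from the union of the lists of its children. An $\wedge$-gate starts from the conjunctions of a term $(K,A)$ of one child with a term $(K',A')$ of the other, written as terms on $K\cup K'$. A conjunction with $|K\cup K'|>r$ is \emph{dropped}.

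We then shrink the list. Let $p_0=\lceil5c^r\ln N\rceil$ and $p=c^rp_0$. Suppose that the list has terms $(K_1,A_1),\dots,(K_p,A_p)$ whose sets have equal size and form a sunflower with kernel $K$. Let $A$ be the set of colorings of $K$ that extend to a member of $A_i$ for at least $p_0$ indices $i$. At most $c^r(p_0-1)<p$ of the sets $A_i$ have a member whose restriction to $K$ is outside $A$. Choose an index $i$ for which all restrictions lie in $A$. Replace $(K_i,A_i)$ by $(K,A)$, and record $K_i$ as the next bag. We repeat this \emph{replacement} as long as possible.

By the sunflower lemma, a finished list has at most $M=(r+1)!\,p^r=(\log N)^{O(1)}$ terms. Each replacement decreases the sum of the sizes $|K|$ in the list, so a gate has at most $rM^2$ replacements. At the end, we also record the sets of the terms of the output gate as bags. Let $J_1,J_2,\dots$ be the resulting sequence of at most $rM^2|C|+M$ bags.

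\begin{claim}\label{cl:negative}
Every term $(K,A)$ of the output gate has $A=\emptyset$.
\end{claim}
\begin{proof}
Color the sites uniformly and independently. Call $\chi$ \emph{faulty} if, at some replacement, the new term accepts $\chi$ and none of the $p$ old terms does. Condition on a value of $\chi|_K$ that lies in $A$. At least $p_0$ of the old terms then accept with probability at least $c^{-r}$ each. These events are independent, because the sets $K_i\setminus K$ are disjoint. So $\chi$ is faulty with probability at most
\[
rM^2|C|\,(1-c^{-r})^{p_0}\le rM^2N^{-2}<c^{-r}.
\]
If $\chi$ is not faulty, induction on the gates shows that a gate with a term accepting $\chi$ has value $1$ on the negative input of $\chi$. So the terms of the output gate accept only faulty colorings. But a term with $A\ne\emptyset$ accepts with probability at least $c^{-r}$.
\end{proof}

\runin{The schedule} A coloring of a set $K$ of sites marks $s$, $t$, the inner nodes in $K$, and the nodes in layers $0$ and $\ell$ whose row site and column site both lie in $K$. Let $\vis(K)$ be the set of nodes of $H$ of which these are copies. If $|K|\le r$, then $|\vis(K)|\le r^2+2$.

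For $j=1,2,\dots$, the schedule lists all triples over $\vis(J_j)$ in Floyd--Warshall order, with the middle node in the outer loop. Its length is at most $|C|\,(\log N)^{O(1)}$.

Fix a coherent path $P$ with permutation $\pi$, and suppose for a contradiction that the schedule fails on $P$. Let $\cD_j$ be the set of pairs derived after the triples of the first $j$ bags. These sets increase with $j$, they contain the edges of $P$, and they involve only nodes of $P$. Moreover, $\cD_j$ is transitive on $\vis(J_j)$ and does not contain $(s,t)$.

Choose one site of every object, uniformly and independently, and let $\Xi$ be the set of chosen sites. At most $|C|M^2$ conjunctions were dropped, and the set of each lies in $\Xi$ with probability at most $q^{-r}\le N^{-4}$. So we can fix $\Xi$ to contain none of these sets. Now $\Xi$ selects one copy of every node of $H$. The selected copies of the nodes of $P$ form a path in $H_q$, since a return edge keeps its row and hence its index $i$. The \emph{positive input} sets the guards of this path to $1$ and all other variables to $0$. The circuit accepts it.

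\runin{Legal colorings} From now on we consider sets $K\subseteq\Xi$ with $|K|\le r$. We identify their sites with objects, so a coloring of $K$ marks the nodes in $\vis(K)$.

For a set $\Gamma$ of at most $r$ tail and head columns, define a distribution $\nu_\Gamma$ on \emph{patterns} in $\{0,1\}^\Gamma$. Draw independent uniform values $\tau_v\in\{0,1,2\}$. Give $v^-$ the bit $1$ if $\tau_v=2$, and give $\pi(v)^+$ the bit $1$ if $\tau_v\ge1$. The patterns of positive probability are exactly those in which the bit of $v^-$ is at most the bit of $\pi(v)^+$ whenever both are in $\Gamma$. Call them \emph{admissible}. For an admissible pattern $y$, the number $\Delta\nu_\Gamma(y)$ is an integer and is at least $r$.

Let $\Gamma$ be the set of columns in $K$. Under a coloring of $K$, each coordinate in $[\Delta]$ shows a pattern on $\Gamma$. The coloring is \emph{balanced} if its rows have distinct colors and every pattern $y$ is shown by exactly $\Delta\nu_\Gamma(y)$ coordinates. It is \emph{$j$-legal} if
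\begin{itemize}
\item it is balanced,
\item every node that it marks $1$ lies on $P$, and
\item no pair in $\cD_j$ goes from a node that it marks $1$ to a node that it marks $0$.
\end{itemize}
A restriction of a $j$-legal coloring is $j$-legal, and a $(j+1)$-legal coloring is $j$-legal.

\begin{claim}\label{cl:extend}
If $J_j\subseteq\Xi$, then every $j$-legal coloring $\chi$ of a set $K\subseteq J_j$ extends to a $j$-legal coloring of $J_j$.
\end{claim}
\begin{proof}
We first choose the marks. For $x\in\vis(J_j)$, let $f(x)=1$ if $\chi$ marks some node $x'$ with $1$ such that $x'=x$ or $(x',x)\in\cD_j$. Otherwise let $f(x)=0$. Since $\chi$ is $j$-legal, $f$ agrees with its marks on $\vis(K)$, and $f$ is $1$ only on $P$. Since $\cD_j$ is transitive on $\vis(J_j)$, no pair in $\cD_j$ goes from $f=1$ to $f=0$.

Suppose that $f(\ell,u,v)=1$. This node lies on $P$, and its successor on $P$ is not $t$, because $f(t)=0$. By coherence the successor is $(0,u,\pi(v))$, which therefore has $f=1$ if it lies in $\vis(J_j)$. So for every row $u\in J_j$, the values of $f$ in row $u$ form an admissible pattern $f_u$ on the columns of $J_j$.

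We now color the new sites one at a time, keeping the coloring balanced and its marks equal to $f$.
\begin{itemize}
\item An inner node $x$ gets the color $f(x)$.
\item For a row $u$, at least $r$ coordinates show the restriction of $f_u$ to the columns colored so far. Choose one that is not the color of another row.
\item For a column, let $\Gamma'$ be the set of colored columns including the new one. For each pattern $y$ on the old columns, split the coordinates showing $y$ into parts of sizes $\Delta\nu_{\Gamma'}(y,0)$ and $\Delta\nu_{\Gamma'}(y,1)$. The new column is $0$ on the first part and $1$ on the second. The color of each colored row $u$ has to go into the part prescribed by $f_u$. This can be arranged, since there are at most $r$ such rows, their colors are distinct, and each prescribed part has size at least $r$ by admissibility.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extract}]
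Call a term $(K,A)$ \emph{$j$-sound} if $K\subseteq\Xi$ and $A$ contains all $j$-legal colorings of $K$. This is preserved when $j$ increases and when terms are merged. We show that the list of each gate with value $1$ on the positive input contains a $j$-sound term throughout its construction, where $j$ is the number of bags recorded so far.

The term of the constant $1$ is sound. The term of a terminal or routing edge of the selected path is sound because the edges of $P$ lie in $\cD_0$. The term of a return variable of that path is sound because a balanced coloring satisfies $\chi(v^-)\le\chi(\pi(v)^+)$ in every coordinate.

An $\vee$-gate inherits a sound term from a child with value $1$. At an $\wedge$-gate, the conjunction of sound terms of the two children has its sites in $\Xi$, so it was not dropped. It is sound because restrictions of legal colorings are legal.

Suppose that a replacement removes a sound term $(K_i,A_i)$, records $J_j=K_i$, and adds $(K,A)$. By Claim~\ref{cl:extend}, every $j$-legal coloring of $K$ extends to a $j$-legal coloring of $K_i$. The extension lies in $A_i$, so the original coloring lies in $A$ by the choice of $i$. Thus the new term is $j$-sound.

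It follows that the output gate has a sound term $(K,A)$. Its set $K$ is one of the last bags $J_j$. The empty coloring is $j$-legal, since $(s,t)\notin\cD_j$. By Claim~\ref{cl:extend} it extends to a $j$-legal coloring of $K$, which lies in $A$. This contradicts Claim~\ref{cl:negative}, so the schedule succeeds on $P$.
\end{proof}

\section{Lower Bounds for Basic Chain Datalog}\label{sec:lower}

In this section we encode the network in the input of a chain program. For the quintic bound we take $a=b$ and represent the roughly $d^2$ nodes of the network by pairs of states of two automata, each with roughly $d$ states.

\subsection{Intersection of Two Automata}

Consider two NFAs over $\{0,1\}$, each with state set $[n]$, initial state $1$, accepting state $n$, and one Boolean variable for every possible transition. Let $\Int_n$ be the function ``the two automata accept a common word''.

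A return edge is easy to simulate, since it moves the second automaton and ignores the first. The difficulty lies in the other edges. Their variables depend on both a row and a column, and neither automaton knows both. We address these variables with the convexity argument of Behrend~\cite{Beh46}, in the way that underlies the graphs of Ruzsa and Szemer\'edi~\cite{RS78}.

\begin{theorem}\label{thm:int}
For every $\eps>0$, monotone circuits for $\Int_n$ have size $\Omega(n^{5-\eps})$.
\end{theorem}
\begin{proof}
Fix a large integer $g$. Let $a=b$ be a multiple of $g$, so that $N=d^2$, and let $q=d^{1/g}=N^{1/(2g)}$. We identify $\{0,1\}^b$ with the box $V=\{0,\dots,q-1\}^g$. It lies inside $V'=\{-q,\dots,2q\}^g$, which has $O(d)$ points.

\runin{Machines} We describe the automata as a machine with a control state and two heads, each at a point of $V'$. An \emph{instruction} has a source and a target control state, a set of allowed moves of the left head, and a set of allowed moves of the right head. Each right move has a guard. To execute the instruction, the machine makes one allowed left move and one allowed open right move. A move may leave a head where it is.

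Suppose that the machine has $I$ instructions, one initial configuration and one final configuration. Each head then defines an NFA that reads instructions, and whose states are pairs of a control state and a point. The two NFAs accept a common word exactly when the machine can reach the final configuration. Encode the instructions by binary words of one length $O(\log I)$. For each instruction and point, a single path reads all bits but the last, and the last transition makes the move and carries the guard. This gives two NFAs over $\{0,1\}$ with $O(dI\log I)$ states.

\runin{Two subroutines} Let the heads be at $x$ and $y$. For a fixed number $\rho$, the machine can \emph{check} that $\|x-y\|^2=\rho$. It goes through the $g$ coordinates and keeps the partial sum in its control state. For each coordinate, an instruction names the values of both heads, and it allows a head only to stay at a point with the named value. There are $O(q^2)$ partial sums and $O(q^2)$ pairs of values, so this takes $O(q^4)$ instructions. In the same way, $O(q^2)$ instructions replace $y$ by the \emph{midpoint} $(x+y)/2$ when it is integral.

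\runin{Testing a variable} Let $(Y_{u,v})_{u,v\in V}$ be a family of variables, and let the heads be at $u,v\in V$. Consider the following routine, which has $O(q^6)$ instructions.
\begin{enumerate}
\item Guess $\rho\in\{0,\dots,gq^2\}$, keep it in the control state, and check that $\|u-v\|^2=\rho$.
\item Keep the left head still. Move the right head from $v$ to $2v-u'\in V'$, for any $u'\in V$ with $\|u'-v\|^2=\rho$. This move has the guard $Y_{u',v}$, which is determined by its two endpoints.
\item Check that the squared distance between the heads is $4\rho$.
\item Move the right head to the midpoint.
\end{enumerate}
In a run that passes Step~3, the parallelogram law gives
\[
\|u-u'\|^2=2\|v-u\|^2+2\|v-u'\|^2-\|2v-u-u'\|^2=2\rho+2\rho-4\rho=0.
\]
So $u'=u$, and Step~4 returns the right head to $v$. Conversely, the choice $u'=u$ passes the checks. Hence the routine can be completed exactly when $Y_{u,v}=1$, and it leaves both heads where they started.

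\runin{Simulating the network} Represent the node $(\lambda,u,v,i,j)$ by the control state $(\lambda,i,j)$ with the heads at $u$ and $v$. Represent $s$ and $t$ by two more control states, with both heads at the origin.

For fixed $i,j,j'$, the return edges form one instruction. It keeps the left head still and moves the right head from $v$ to $w$ with guard $X_{v,j,w,j'}$.

Group the routing edges by their layer, the copy indices of their endpoints, and whether they flip a bit. There are $2\ell q^4$ groups, and each has one variable for every tail $(u,v)$. For each group, run a fresh copy of the test and then flip the bit if required. A flip involves only one head.

Group the terminal edges by their copy indices. For an edge from $s$, move the heads to arbitrary points of $V$ and then run the test. For an edge to $t$, run the test and then move the heads to the origin.

The machine has $O(\ell q^{10})$ instructions, and it can get from $s$ to $t$ exactly when $\Reach_{b,b,q}=1$. So $\Reach_{b,b,q}$ is obtained from $\Int_n$ by substituting variables and constants, provided that $n\ge c_g\,d^{1+11/g}$ for a constant $c_g$. Given a large $n$, take the largest permitted $d$ that satisfies this inequality. Then $d=\Omega(n^{1-11/g})$, and Theorem~\ref{thm:network} gives the lower bound
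\[
N^2d/(\log N)^{O(1)}=d^5/(\log d)^{O(1)}\ge n^{5-55/g}/(\log n)^{O(1)}.
\]
It remains to choose $g>55/\eps$.
\end{proof}

\subsection{Languages with a Mirror}

The next theorem is not restricted to Dyck path queries. It applies, for example, to the language of binary palindromes with a center marker.

\begin{theorem}\label{thm:quintic}
If the language $L$ of a basic chain program has a mirror, then $\size_L(n)=\Omega(n^{5-\eps})$ for every $\eps>0$. In particular, this holds for $\SG_2$ and for Dyck-2 reachability.
\end{theorem}
\begin{proof}
Take disjoint copies of the two automata of $\Int_n$. Replace a transition of the first from $p$ to $p'$ on bit $i$ by a path from $p$ to $p'$ that spells $\beta_i$. Replace such a transition of the second by a path from $p'$ to $p$ that spells $\delta_i$. Paths with the same first vertex and the same bit share all edges but the last, and the last edge is guarded by the variable of the transition.

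Add a path spelling $\alpha$ from a vertex $s$ to the first initial state. Add a path spelling $\gamma$ from the first accepting state to the second, and a path spelling $\zeta$ from the second initial state to a vertex $t$. A path that spells the empty word is a single vertex. All remaining guards are $1$.

The graph has $O(n)$ vertices. Its open walks from $s$ to $t$ spell exactly the words $\alpha\beta_{i_1}\cdots\beta_{i_h}\gamma\delta_{j_{h'}}\cdots\delta_{j_1}\zeta$ such that the first automaton accepts $i_1\dots i_h$ and the second accepts $j_1\dots j_{h'}$. One of these words lies in $L$ exactly when $\Int_n=1$. Apply Proposition~\ref{prop:boolean} and Theorem~\ref{thm:int}. The two examples have mirrors by Lemma~\ref{lem:stack}.
\end{proof}

\subsection{Completing the Classification}

The cubic lower bound uses the network with a single row.

\begin{proposition}\label{prop:cubic}
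If the language $L$ of a basic chain program is infinite, then $\size_L(n)=\Omega(n^{3-\eps})$ for every $\eps>0$.
\end{proposition}
\begin{proof}
We adapt the pumping reductions of~\cite[Section~5]{FKR25}. There are words with $\alpha\beta^h\gamma\delta^h\zeta\in L$ for all $h\geq 0$ and with $\beta\delta$ nonempty. Reversing all words does not change $\size_L$, so we may assume that $\beta$ is nonempty.

Take $H_q$ with $a=0$ and $q=\lceil N^\eta\rceil$. Replace each edge by a path spelling $\beta$. Paths from the same node share all edges but the last, which keeps the guard. Add a path spelling $\alpha$ from a vertex $s'$ to $s$, and a path spelling $\gamma$ from $t$ to a vertex $t_1$. Add a cycle spelling $\delta$ at $t_1$, and a path spelling $\zeta$ from $t_1$ to a vertex $t'$.

An open walk from $s'$ to $t'$ with label in $L$ exists exactly when $\Reach_{0,b,q}=1$. The graph has $O(N^{1+2\eta}\log N)$ vertices. Since $d=N$, Theorem~\ref{thm:network} gives the lower bound $N^3/(\log N)^{O(1)}$. Apply Proposition~\ref{prop:boolean} with $\eta$ small enough.
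\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A finite language has finitely many stacks, so Lemma~\ref{lem:stack} shows that the three cases are exclusive and exhaustive. The upper bounds are Theorems~\ref{thm:fkr} and~\ref{thm:upper}. The lower bounds are Proposition~\ref{prop:cubic} and, through Lemma~\ref{lem:stack}, Theorem~\ref{thm:quintic}. A grammar for $L$ can be built from the DFA in polynomial time and tested for finiteness, and Lemma~\ref{lem:stack} decides the stack growth.
\end{proof}

\section{Related Work}

\runin{Provenance Circuits} Circuits for Datalog provenance were introduced by Deutch, Milo, Roy and Tannen~\cite{DMRT14}. The closest work to ours is~\cite{FKR25}, from which we take the model and the general upper bound. Tight size bounds for non-recursive sum-product queries appear in~\cite{FKZ24}. Groundings of Datalog programs over semirings are studied in~\cite{ZDKRT24}, and cyclic provenance circuits in~\cite{ABMS19}. A grounding can be read as a cyclic circuit, so Theorem~\ref{thm:quintic} shows that for Dyck-2 reachability, removing the cycles costs a factor of $n^{2-o(1)}$. Bounds on the number of iterations of naive evaluation, such as those of Frisk et al.~\cite{FIKMNPZ26}, give circuits by unrolling, but they do not rule out other circuits.

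\runin{Context-Free Reachability} Dyck reachability is a basic tool in program analysis~\cite{Rep98}. Its cubic running time has been examined through reductions~\cite{HM97,KD23}, which give conditional lower bounds for algorithms. Our bounds are unconditional, but they apply only to semiring circuits. Boolean Dyck-1 reachability is known to reduce to polylogarithmically many matrix products~\cite{Bra17,MP21}. Lemma~\ref{lem:counter} is a counterpart of this fact for absorptive semirings, by the method of~\cite{LR93}.

\runin{Bellman--Ford} Jukna~\cite{Juk15} asked whether $s$-$t$ connectivity needs monotone or tropical circuits of cubic size. Proposition~\ref{prop:cubic} covers this case up to a factor of $n^\eps$, although we use it only to complete the classification. Jukna and Schnitger~\cite{JS16} proved a lower bound for walks of a prescribed length. Eppstein~\cite{Epp23} proved that Bellman--Ford is nearly optimal among fixed sequences of edge relaxations from one source. Our base graph follows his design. Our schedules are more general than his sequences, since they may join any two adjacent parts of a path, and our paths must use one permutation in all rows.

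\runin{Monotone Lower Bounds} Approximating gates by short terms and shrinking sunflowers goes back to~\cite{Raz85,AB87}. Taking many copies of each object, with one copy of each in a positive input and a coloring of all copies in a negative one, is the setting of the lifting theorems in~\cite{RM99,GGKS18,LMMPZ22}. Those theorems bound the depth or width of a derivation, whereas Lemma~\ref{lem:extract} keeps track of the order of its steps. Legal colorings play the role of a strategy in the existential pebble game~\cite{KV95}.

\section{Conclusion}

We have shown that, over nontrivial absorptive semirings, provenance circuits for context-free reachability can need size $n^{5-o(1)}$. Among Dyck path queries, this happens exactly when the stack growth is exponential.

Our classification does not cover all context-free languages. For every infinite one, the circuit size lies between $n^{3-o(1)}$ and $O(n^5)$, but we do not know whether an exponent strictly between $3$ and $5$ occurs. We also do not know whether the exponent of a chain program can depend on the semiring.

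Three quantitative questions remain as well. Our lower bounds lose a factor of $n^\eps$, which may be avoidable. The hard inputs for Theorem~\ref{thm:quintic} are dense, and the optimal size on sparse graphs is open. Finally, repeated squaring on pairs of vertices gives circuits for $\SG_2$ of depth $O(\log^2n)$ and size $O(n^6\log n)$. It would be interesting to know whether optimal depth forces an exponent above $5$.

\begin{thebibliography}{99}\small

\bibitem{AB87} N.~Alon and R.~B.~Boppana. The monotone circuit complexity of Boolean functions. \emph{Combinatorica} 7, 1987.

\bibitem{AS16} N.~Alon and J.~H.~Spencer. \emph{The Probabilistic Method}, 4th edition. Wiley, 2016.

\bibitem{ABMS19} A.~Amarilli, P.~Bourhis, M.~Monet and P.~Senellart. Evaluating Datalog via tree automata and cycluits. \emph{Theory of Computing Systems} 63, 2019.

\bibitem{Beh46} F.~A.~Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. Natl. Acad. Sci. USA} 32, 1946.

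\bibitem{Bra17} P.~G.~Bradford. Efficient exact paths for Dyck and semi-Dyck labeled path reachability. In \emph{IEEE UEMCON}, 2017.

\bibitem{DMRT14} D.~Deutch, T.~Milo, S.~Roy and V.~Tannen. Circuits for Datalog provenance. In \emph{ICDT}, 2014.

\bibitem{Epp23} D.~Eppstein. Lower bounds for non-adaptive shortest path relaxation. In \emph{WADS}, 2023. arXiv:2305.09230.

\bibitem{ER60} P.~Erd\H{o}s and R.~Rado. Intersection theorems for systems of sets. \emph{J. London Math. Soc.} 35, 1960.

\bibitem{FKR25} A.~Z.~Fan, P.~Koutris and S.~Roy. Circuits and formulas for Datalog over semirings. \emph{Proc. ACM Manag. Data} 3(2), Article 93, 2025. arXiv:2504.08914.

\bibitem{FKZ24} A.~Z.~Fan, P.~Koutris and H.~Zhao. Tight bounds of circuits for sum-product queries. \emph{Proc. ACM Manag. Data} 2(2), 2024.

\bibitem{FIKMNPZ26} S.~Frisk, S.~Im, P.~Koutris, B.~Moseley, H.~Ngo, K.~Pruhs and H.~Zhao. Optimal convergence of iterative methods for Datalog$^\circ$. arXiv:2610.04062, 2026.

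\bibitem{GGKS18} A.~Garg, M.~G\"o\"os, P.~Kamath and D.~Sokolov. Monotone circuit lower bounds from resolution. In \emph{STOC}, 2018.

\bibitem{GKRS10} P.~Gawrychowski, D.~Krieger, N.~Rampersad and J.~Shallit. Finding the growth rate of a regular or context-free language in polynomial time. \emph{Int. J. Found. Comput. Sci.} 21, 2010.

\bibitem{GKT07} T.~J.~Green, G.~Karvounarakis and V.~Tannen. Provenance semirings. In \emph{PODS}, 2007.

\bibitem{HM97} N.~Heintze and D.~McAllester. On the cubic bottleneck in subtyping and flow analysis. In \emph{LICS}, 1997.

\bibitem{Juk15} S.~Jukna. Lower bounds for tropical circuits and dynamic programs. \emph{Theory of Computing Systems} 57, 2015. arXiv:1406.3065.

\bibitem{JS16} S.~Jukna and G.~Schnitger. On the optimality of Bellman--Ford--Moore shortest path algorithm. \emph{Theoretical Computer Science} 628, 2016.

\bibitem{Knu77} D.~E.~Knuth. A generalization of Dijkstra's algorithm. \emph{Information Processing Letters} 6, 1977.

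\bibitem{KV95} P.~G.~Kolaitis and M.~Y.~Vardi. On the expressive power of Datalog: tools and a case study. \emph{J. Comput. Syst. Sci.} 51, 1995.

\bibitem{KD23} P.~Koutris and S.~Deep. The fine-grained complexity of CFL reachability. \emph{Proc. ACM Program. Lang.} 7 (POPL), 2023.

\bibitem{LR93} G.~Latouche and V.~Ramaswami. A logarithmic reduction algorithm for quasi-birth-death processes. \emph{J. Appl. Probab.} 30, 1993.

\bibitem{LMMPZ22} S.~Lovett, R.~Meka, I.~Mertz, T.~Pitassi and J.~Zhang. Lifting with sunflowers. In \emph{ITCS}, 2022.

\bibitem{MP21} A.~A.~Mathiasen and A.~Pavlogiannis. The fine-grained and parallel complexity of Andersen's pointer analysis. \emph{Proc. ACM Program. Lang.} 5 (POPL), 2021.

\bibitem{McD89} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 1989.

\bibitem{RM99} R.~Raz and P.~McKenzie. Separation of the monotone NC hierarchy. \emph{Combinatorica} 19, 1999.

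\bibitem{Raz85} A.~A.~Razborov. Lower bounds on the monotone complexity of some Boolean functions. \emph{Dokl. Akad. Nauk SSSR} 281, 1985.

\bibitem{Rep98} T.~Reps. Program analysis via graph reachability. \emph{Information and Software Technology} 40, 1998.

\bibitem{RS78} I.~Z.~Ruzsa and E.~Szemer\'edi. Triple systems with no six points carrying three triangles. In \emph{Combinatorics (Keszthely, 1976)}, 1978.

\bibitem{Yan90} M.~Yannakakis. Graph-theoretic methods in database theory. In \emph{PODS}, 1990.

\bibitem{ZDKRT24} H.~Zhao, S.~Deep, P.~Koutris, S.~Roy and V.~Tannen. Evaluating Datalog over semirings: a grounding-based approach. \emph{Proc. ACM Manag. Data} 2(2), 2024. arXiv:2403.12436.

\end{thebibliography}
\end{document}
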